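\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prb}{P}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\calC}{\mathcal C}
\newcommand{\calU}{\mathcal U}
\newcommand{\calR}{\mathcal R}
\newcommand{\calK}{\mathcal K}
\newcommand{\calE}{\mathcal E}
\newcommand{\hs}{\hat s}
\newcommand{\hz}{\hat z}

\begin{document}
\title{The Sample Size Needed to Certify True-Risk Threshold Decisions in Rare-Event Prediction}
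\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A threshold decision certified from a logistic model is guaranteed only if the model is right. We determine what it costs to replace that condition by the assumption that the true referral region is a half-space, with the risk otherwise arbitrary. The cost is evaluated when the data do follow a logistic model with $p$ Gaussian predictors. Certifying $M$ typical profiles at margin $\Delta$, with error and failure probabilities at most $\alpha$, takes a sample of exact order
\[
p^{11/5}\min\{p,\log(M/\alpha)\}^{3/10}\big/(J\Delta^3),
\]
where $J$ is the density of events at the decision boundary. Resolving all but a fraction $\varepsilon$ of the referral-relevant population takes a sample that grows as $p^{5/2}/\varepsilon^3$. The lower bounds hold at each parameter value for every sequential rule, even one built with knowledge of that value. An explicit rule attains them and is valid in finite samples under any covariate distribution. The constants are uniform in the rarity of the outcome. In the same setting, the shortest honest interval for one coefficient of the maximum score model has length of order $p^{7/30}n^{-1/3}$.
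\end{abstract}

\section{Introduction}

A patient is referred because her true risk is believed to exceed a threshold, and a fitted model is only evidence for that belief. Foo and Chang \cite{foo} treat the accrual of rare-outcome data as a certification problem. Sampling continues until most profiles that might be referred carry a decision, and all decisions must be correct at once. Their guarantee is asymptotic and concerns the working logistic model. Their simulations show that it can fail for the true risk, and they caution that their stopping times are not intrinsic minimum cohort sizes. This leaves open \emph{how many genuine events any procedure needs before it can certify decisions about the true risk}.

Some structure is unavoidable, because with continuous covariates the risk at one profile can be altered without changing the law of the data; see also \cite{barber}. We keep only the premise behind the use of a linear score, that the patients who ought to be referred form a half-space. This is Manski's maximum score model \cite{manski}. Its boundary is estimable at rate $n^{-1/3}$ in fixed dimension \cite{kim}, at rate $(p/n)^{1/3}$ up to logarithms in growing dimension \cite{mukherjee}, and faster under smoothness \cite{horowitz,feng}. Inference can be based on moment inequalities \cite{chen}, and Rosen and Ura \cite{rosen} give tests valid in finite samples. Certification of a high-risk region has been studied under smoothness and monotonicity \cite{reeve,muller}, for sets of scores \cite{nguyen}, and as selective classification \cite{wiener}.

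These results do not say how many observations a certificate requires. The estimation rate suggests that $p^{5/2}$ events suffice, up to logarithms. But far fewer might be enough when the logistic model happens to be right, when its coefficients are sparse, or when only a few patients are of interest. To our knowledge, the dependence on dimension has not been determined in any of these cases.

We determine it up to constants. The order $p^{5/2}$ is necessary for the population criterion of \cite{foo}, even at a logistic truth that the analyst has guessed exactly. A single patient needs $p^{11/5}$, and the order for a list moves between the two as its length grows. A model-conditional Wald certificate for one patient needs only order $p$. The exponent $11/5$ comes from two scales: a tilt of the boundary toward the patient can be concealed behind a much larger tilt in an unknown direction. We construct risk functions that do this, and a rule that detects them as soon as detection is possible.

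Section~\ref{sec:method} gives the model, the rule and the theorems, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app:upper} proves validity and the upper bounds. Appendix~\ref{app:lower} proves the lower bounds.

\section{Methodology}\label{sec:method}

\subsection{Model, decision, and benchmark}

The observations $(X_i,Y_i)\in\mathbb R^p\times\{0,1\}$ are i.i.d., with true risk $f(x)=\Prb(Y=1\mid X=x)$. A threshold $\tau\in(0,1/2]$ is given, and referral is correct at $x$ when $f(x)\ge\tau$.

\begin{assumption}[Linear referral boundary]\label{ass:lin}
There is an affine function $h$ with $\{x:f(x)\ge\tau\}=\{x:h(x)\ge0\}$.
\end{assumption}

The covariate law is unrestricted. The assumption allows any increasing link, and arbitrary interactions or heteroscedasticity that leave the contour $f=\tau$ flat.

\begin{definition}[Honest rule]
A rule consists of a stopping time $T\le\infty$, possibly randomized, and disjoint sets $\calC^+,\calC^-$ reported at $T$. It is \emph{honest} at level $\alpha$ if, whenever Assumption~\ref{ass:lin} holds,
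\[
\Prb\bigl[T<\infty\ \text{and}\ \bigl(\calC^+\not\subset\{f\ge\tau\}\ \text{or}\ \calC^-\not\subset\{f<\tau\}\bigr)\bigr]\le\alpha .
\]
\end{definition}

We measure the speed of an honest rule when the working model is exactly right.

\begin{assumption}[Logistic benchmark]\label{ass:bench}
Under $\Prb_0$, $X\sim Q=N_p(0,I)$ and $f_0(x)=\expit(\gamma+\beta^\top x)$. Here $p\ge3$, $\gamma\le\logit\tau$, and $B=\|\beta\|\in[1/B_0,B_0]$. The level satisfies $e^{-p}\le\alpha\le0.1$.
\end{assumption}

A known mean and covariance reduce to this case by standardization. The letters $c,C,c_0$ denote positive constants that depend only on $B_0$, and $\asymp$ means equality up to such constants. Put
\[
\nu=\beta/B,\qquad a=(\logit\tau-\gamma)/B,\qquad s(x)=\nu^\top x-a,\qquad z(x)=x-\nu\nu^\top x .
\]
Thus $s(x)$ is the log-odds margin in population standard deviations. With $\varphi$ the standard normal density, define
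\[
\rho=e^\gamma,\qquad J=\tau\varphi(a),\qquad \kappa=1/(1+a).
\]
The expected number of events among $n$ patients is of order $n\rho$. The quantity $nJ$ is the expected number of events per unit of $s$ at the boundary $s=0$.

\begin{definition}[Certification tasks]
In the \emph{list task}, profiles $x_1,\dots,x_M$ are given, and all must lie in $\calC^+\cup\calC^-$ at stopping. In the \emph{population task}, the ambiguous set $\calU=\mathbb R^p\setminus(\calC^+\cup\calC^-)$ and the referral-relevant set $\calR=\calU\cup\calC^+$ must satisfy $Q(\calU)\le\varepsilon Q(\calR)$ at stopping. The \emph{protected sample size} $n^*$ of a task is the least $n$ for which some honest rule has $\Prb_0(T\le n)\ge1-\alpha$.
\end{definition}

The population task is the decision-targeted ambiguity criterion of \cite{foo}. The rules competing in the definition of $n^*$ may depend on $(\gamma,\beta)$.

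\subsection{Constructing the certificate}\label{sec:construct}

A look uses four blocks of $n\ge2$ observations and two widths $0<b\le H$. The first block proposes a boundary, and the others check the proposal. The widths may depend on the first block.

\paragraph{Pilot fit.}
Using block 1, let $(\hat\gamma,\hat\beta)$ minimize the convex function
\begin{equation}\label{eq:pilot}
(\gamma',\beta')\mapsto\int\log(1+e^{\gamma'+\beta'^\top x})\,dQ(x)-\frac1n\sum_iY_i(\gamma'+\beta'^\top X_i).
\end{equation}
This is an expected-likelihood estimator \cite{ramirez}. The look fails if there is no minimizer or if $\hat\beta=0$. Define $\hat\nu,\hat a,\hs,\hz,\hat f$ by substitution, and write $\hat f-\tau=\hat\mu(\hs)$. Every affine function has a unique form $h=\theta_0+\theta_1\hs+\vartheta^\top\hz$ with $\vartheta\perp\hat\nu$. The boundaries near the proposal form the cone
\[
\calK=\{h:\theta_1>0,\ |\theta_0|+\|\vartheta\|\le2H\theta_1\}.
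\]

\paragraph{Localization check.}
Let $D=\{H\le|\hs|\le2H\}$, and let $W_h$ be the part of $D$ on which $1\{h\ge0\}\ne1\{\hs>0\}$. Using block 2, let $n_D$ count the patients in $D$ and set
\[
S(h)=\sum_i\sign\{\hs(X_i)\}(Y_i-\tau)1\{X_i\in W_h\}.
\]
With $u=\log(2/\alpha)$, the check passes if
\begin{equation}\label{eq:loc}
S(h)>\sqrt{2n_D\tau u}+u\qquad\text{for every }h\notin\calK .
\end{equation}
The comparison with Bernoulli$(\tau)$ outcomes behind \eqref{eq:loc} is the principle of \cite{rosen}. The restriction to a slab follows margin-based learning \cite{balcan}.

\paragraph{Direction check.}
Let $g\perp\hat\nu$ be a unit vector. For $Z\sim N_{p-1}(0,I)$, put
\[
k_0=\E\bigl[|Z_1|1\{\|Z\|\le2\sqrt p\}\bigr],\qquad
k_\pm=k_0\int_0^b|\hat\mu(\pm s)|\varphi(\hat a\pm s)\,ds .
\]
The Markov and Cauchy--Schwarz inequalities give $k_0\ge\sqrt{2/\pi}-1/2>1/4$. Define
\begin{align*}
\omega&=1\{\|\hz\|\le2\sqrt p\}\left[\frac{1\{0<\hs\le b,\ g^\top\hz>0\}}{k_+}+\frac{1\{-b\le\hs<0,\ g^\top\hz<0\}}{k_-}\right],\\
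\psi&=(Y-\tau)\,\omega\cdot(1,\hs/b,\hz).
\end{align*}
Then $\|\psi\|\le L:=3\sqrt p/\min(k_+,k_-)$. If the covariates had law $Q$ and the risk were $\hat f$, rotational symmetry would give $\psi$ the mean
\begin{equation}\label{eq:mhat}
\hat m=(0,m_1,g),\qquad 0\le m_1\le1/k_0\le4 .
\end{equation}
Let $V_3$ and $V_4$ be the averages of $\psi-\hat m$ over blocks 3 and 4. Let $\Lambda$ be the larger of the operator norms of $n^{-1}\sum_i\psi_i\psi_i^\top$ in these two blocks. When $M$ directions are checked, put $u'=\log(8M/\alpha)$ and
\[
\sigma=2\sqrt{\Lambda u'/n}+10Lu'/n,\qquad
R=\sigma+\bigl(|V_3^\top V_4|+\sigma\|V_3\|\bigr)^{1/2}.
\]
The check passes if $R\le b/(3H)$.

The check rests on the inequality $\E\{(Y-\tau)\omega h(X)\}\ge0$, which also appears in \cite{chen,dktz}. The radius $R$ uses a fact familiar from honest confidence balls \cite{li,robins}: a predicted mean vector can be verified more precisely than an unknown one can be estimated.

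\subsection{List and decision-targeted certification}

If the checks pass, a target profile $x$ receives the decision $\sign\hs(x)$ provided that
\begin{equation}\label{eq:cert}
|\hs(x)|>2H+5b\|\hz(x)\| .
\end{equation}
For a list and a prespecified margin $\Delta$, take
\begin{equation}\label{eq:tune}
\ell=\min\{p,\log(M/\alpha)\},\qquad b=\frac{\Delta}{40\sqrt p},\qquad H=b\,(p/\ell)^{1/10}.
\end{equation}
Check the $M$ directions $\sign\{\hs(x_j)\}\hz(x_j)/\|\hz(x_j)\|$, using an arbitrary direction if this vector is zero or undefined. The direction checks are omitted when $H=b$. Stop if all checks pass and every $x_j$ satisfies \eqref{eq:cert}.

For the population, put $\hat\kappa=1/(1+|\hat a|)$ and $H=b=\varepsilon\hat\kappa/(40\sqrt p)$. Stop if \eqref{eq:loc} holds, and certify every $x\in\mathbb R^p$ that satisfies \eqref{eq:cert}.

\begin{proposition}[The ambiguity criterion is met]\label{prop:amb}
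If $\varepsilon\le1/8$, the population rule has $Q(\calU)\le\varepsilon Q(\calR)$ for every proposal $(\hat\nu,\hat a)$.
\end{proposition}

\begin{proof}
Put $V=(2+5\|\hz\|)/(40\sqrt p)$. Given $\hz$, the ambiguous set is $|\hs|\le\varepsilon\hat\kappa V$, where the density of $\hs$ is at most $\varphi(\hat a)e^{V/8}$. Also $Q(\calR)\ge1-\Phi(\hat a)\ge\hat\kappa\varphi(\hat a)$. Hence $Q(\calU)/Q(\calR)\le2\varepsilon\E(Ve^{V/8})$. Apply Cauchy--Schwarz with $\E V^2\le(7/40)^2$ and $\E e^{V/4}\le2$.
\end{proof}

\subsection{Theoretical properties}

\subsubsection{Validity for the true risk}

\begin{theorem}[Finite-sample honesty]\label{thm:valid}
A single look of either rule is honest at level $\alpha$. If the rule is run on a finite or infinite schedule at levels $\alpha_k$ with $\sum_k\alpha_k\le\alpha$, and stopped at the first successful look, it remains honest at level $\alpha$.
\end{theorem}

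Assumption~\ref{ass:bench} is not used in this theorem, and any pilot may replace \eqref{eq:pilot}.

\subsubsection{Certification complexity}

Call a list \emph{regular at margin $\Delta$} if
\begin{equation}\label{eq:reg}
\Delta\le|s(x_j)|\le2\Delta,\qquad \tfrac12\sqrt p\le\|z(x_j)\|\le2\sqrt p ,
\end{equation}
and the directions $g_j=\sign\{s(x_j)\}z(x_j)/\|z(x_j)\|$ satisfy
\begin{equation}\label{eq:spread}
M^{-2}\sum_{j\ne k}\exp\{p(g_j^\top g_k)^2/8\}\le100 .
\end{equation}
Condition \eqref{eq:spread} limits near-duplicates and is void for $M=1$. For profiles drawn independently from $Q$ conditioned on \eqref{eq:reg}, each summand has mean below 2, by \eqref{eq:sphere} in the appendix. Such a list is therefore regular with probability at least $0.98$, whatever $M$ and $p$ are.

\begin{theorem}[Certification of a list]\label{thm:list}
Let Assumption~\ref{ass:bench} hold, let $0<\Delta\le\min\{1,c_0\kappa p^{2/5}\}$, and put
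\[
n_{\rm list}=\frac{p^{11/5}\ell^{3/10}}{J\Delta^3},\qquad \ell=\min\{p,\log(M/\alpha)\}.
\]
\begin{enumerate}
\item[(a)] Suppose $|s(x_j)|\ge\Delta$ and $\|z(x_j)\|\le2\sqrt p$ for all $j$. A look with $n\ge Cn_{\rm list}$ certifies the whole list with $\Prb_0$-probability at least $1-\alpha$.
\item[(b)] Suppose the list is regular at margin $\Delta$. Every honest rule for the list task has $\Prb_0(T\le cn_{\rm list})<1-\alpha$. If $\ell$ is replaced by $\min\{p,\log(eM)\}$, this probability is at most $1/4$.
\end{enumerate}
In particular, $n^*\asymp n_{\rm list}$ for every regular list.
\end{theorem}

\begin{theorem}[Decision-targeted certification of a population]\label{thm:pop}
Let Assumption~\ref{ass:bench} hold, let $0<\varepsilon\le\min\{1/8,c_0\sqrt p\}$, and put
\[
n_{\rm pop}=\frac{p^{5/2}}{J(\kappa\varepsilon)^3}.
\]
\begin{enumerate}
\item[(a)] A look with $n\ge Cn_{\rm pop}$ stops with $\Prb_0$-probability at least $1-\alpha$.
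\item[(b)] Every honest rule for the population task has $\Prb_0(T\le cn_{\rm pop})\le1/4$.
\end{enumerate}
In particular, $n^*\asymp n_{\rm pop}$.
\end{theorem}

The lower bounds use honesty only under the known covariate law $Q$. The attaining rules do not use $(\gamma,\beta)$. If the right sample size is unknown, one may use blocks of size $2^k$ at level $\alpha_k=\alpha/\{k(k+1)\}$. Part (a) of each theorem applies at every look with $\alpha_k\ge e^{-p}$, and the only change is that $\log(1/\alpha)$ increases by $O(\log\log n)$.

\begin{remark}[Origin of the exponent]
A tilt of size $H$ in an unknown direction can be made invisible until $nJH^3\asymp p$. Behind it, a tilt of size $b=\lambda H$ toward a target leaves a linear trace whose squared signal-to-noise ratio is $nJH^3\lambda^5$. This trace points in the unknown direction, so it is detected only at size $\sqrt{p\ell}$. The two limits meet at $\lambda^{10}=\ell/p$. Reversing the decision at the target takes $b\asymp\Delta/\sqrt p$, which gives $n_{\rm list}$.
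\end{remark}

\begin{remark}[Which events count]
When $a$ is bounded, so that the threshold is comparable to the prevalence, $J\asymp\rho$. The list then needs of order $p^{11/5}\ell^{3/10}/\Delta^3$ events. The model-conditional oracle benchmark of \cite{foo} is of order $p\log(M/\alpha)/\Delta^2$ events for the same list. When $\rho\to0$ with $\tau,\beta,\varepsilon$ fixed, borderline patients become much rarer than events. The population task then needs $\exp[\{1+o(1)\}\log^2(1/\rho)/(2B^2)]$ events. Thus the total event count does not measure the information available for a true-risk certificate.
\end{remark}

\begin{remark}[Tolerating ambiguity on a list]
Suppose a list satisfies the conditions of Theorem~\ref{thm:list}(a), and that its high-risk profiles exist and satisfy \eqref{eq:reg}. Apply the ambiguity criterion, with $\varepsilon\le1/8$, to the uniform law on the list. A rule that stops by time $n$ with probability $1-\alpha$ must correctly certify some fixed high-risk profile by then with probability at least $(7/8)(1-2\alpha)\ge0.7$. Theorem~\ref{thm:list}(b) with $M=1$ gives $n\ge cp^{11/5}/(J\Delta^3)$. The tolerance therefore saves at most a factor of order $\ell^{3/10}$.
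\end{remark}

\subsubsection{Fixed-width intervals and termination under misspecification}

For nonconstant $h$, let $\nu_h=\nabla h/\|\nabla h\|$ be the normalized coefficient vector. An interval rule for $r^\top\nu_h$ is honest if, under Assumption~\ref{ass:lin} with $h$ nonconstant, it stops with a noncovering interval with probability at most $\alpha$.

\begin{corollary}[One coefficient of the maximum score model]\label{cor:ci}
Let Assumption~\ref{ass:bench} hold, and let $r$ be a unit vector with $|r^\top\nu|\le1/2$. For $0<d\le\min\{p^{-1/2},c_0\kappa p^{-1/10}\}$, the protected sample size for an honest interval of length $d$ is
\[
n^*\asymp\frac{p^{7/10}\{\log(1/\alpha)\}^{3/10}}{Jd^3}.
\]
\end{corollary}

In this range and at a fixed level, the best length is therefore of order $p^{7/30}(nJ)^{-1/3}$. No debiasing method can remove the dimension from it.

The pilot \eqref{eq:pilot} may propose the wrong boundary when the logistic model fails, in which case the rule need not stop. This is repaired by a search. On one block of size $n$, run \eqref{eq:loc} for all proposals $(\hat\nu,\hat a)$, with the population widths and with $u=\log(1/\alpha)+4(p+1)\log(n+1)$. Stop if some proposal passes, and use it in \eqref{eq:cert}.

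\begin{proposition}[Termination without the logistic model]\label{prop:mis}
The search rule is honest. Let $p,\alpha,\varepsilon$ be as in Theorem~\ref{thm:pop} and let $X\sim Q$. Suppose Assumption~\ref{ass:lin} holds with $h(x)=s(x)=\nu^\top x-a$, where $\|\nu\|=1$ and $a\ge0$, and that $|f-\tau|\ge c_1\tau\min(|s|,1)$ for some $c_1\in(0,1]$. Then the rule completes the population task with probability at least $1-\alpha$ when $n\ge C(c_1)\,n_{\rm pop}\log n$.
\end{proposition}

\section{Discussion}\label{sec:disc}

A correct logistic model can be estimated with a number of events proportional to $p$. Showing that its decisions are correct, without assuming the model, takes between $p^{11/5}$ and $p^{5/2}$ events, and these must occur near the threshold. The lower bounds hold at each parameter value, so penalization, sparsity, an accurate prior and synthetic observations cannot improve the order. No fixed events-per-variable rule is adequate for this purpose. Multiplicity is a comparatively small part of the cost, since the number of targets enters only through $(\log M)^{3/10}$.

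The results have limits. Validity holds for every covariate law, but the matching rates are proved for Gaussian covariates. A curved referral boundary is covered by Theorem~\ref{thm:valid} only after suitable features are added to $x$. Known smoothness or margin bounds would define a weaker notion of honesty, to which the lower bounds need not apply. We treat the ambiguity criterion of \cite{foo} and omit its width criterion, because Assumption~\ref{ass:lin} constrains only the sign of $f(x)-\tau$. Finally, the constants are not optimized, and \eqref{eq:loc} is a maximum-score optimization for which we claim no efficient algorithm.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of validity and the upper bounds}\label{app:upper}

\subsection{Concentration tools}

We use three published inequalities.
\begin{enumerate}
\item[(T1)] If the $Z_i$ are independent and $\sum_i\E|Z_i|^k\le k!\,vL^{k-2}/2$ for all integers $k\ge2$, then $\sum_i(Z_i-\E Z_i)\le\sqrt{2vy}+Ly$ with probability at least $1-e^{-y}$ \cite[Theorem 2.10]{blm}.
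\item[(T2)] If $Z_1,\dots,Z_n$ are i.i.d.\ in $[-L,L]$ and $n\ge2$, then
\[
\E Z_1-\bar Z\le2\Bigl(y\,n^{-2}\sum_iZ_i^2\Bigr)^{1/2}+10Ly/n
\]
with probability at least $1-2e^{-y}$. This is \cite[Theorem 4]{maurer}, with the sample variance bounded by $2n^{-1}\sum_iZ_i^2$.
\item[(T3)] Let the $O_i$ be i.i.d., let $|F|\le1$, and let $W$ range over a suitably measurable class of sets of VC dimension at most $V$. With probability at least $1-e^{-y}$,
\[
\sup_W\Bigl|\sum_{i\le n}(F1_W)(O_i)-n\E(F1_W)\Bigr|\le C\bigl\{\sqrt{n\E(F^2)(V+y)}+y\bigr\}.
\]
This combines \cite[Theorems 2.6.4 and 2.14.1]{vw} with Bousquet's inequality \cite[Theorem 12.5]{blm}.
\end{enumerate}

\begin{lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ in dimension $p+1$. Suppose $\E|v^\top\xi_1|^k\le q(Ck)^{k/2}$ for all unit $v$ and integers $k\ge2$, and that $nq\ge p$. For fixed unit $v$ and $1\le y\le10p$, we have $|v^\top(\bar\xi-\E\xi_1)|\le C\sqrt{qy/n}$ with probability at least $1-e^{-y}$. With probability at least $1-e^{-10p}$,
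\[
\|\bar\xi-\E\xi_1\|\le C\sqrt{qp/n},\qquad \Bigl\|n^{-1}\sum_i\xi_i\xi_i^\top\Bigr\|_{\rm op}\le Cq .
\]
\end{lemma}

\begin{proof}
The variables $\pm v^\top\xi_i$ and $(v^\top\xi_i)^2$ satisfy (T1) with variance factor $Cnq$ and scale $C$. For $y\le Cp$, the linear term in (T1) is dominated by the square-root term. This proves the first claim. For the others, take a union bound over a $1/4$-net of the sphere with at most $9^{p+1}$ points. Each norm is at most twice the corresponding maximum over the net.
\end{proof}

\subsection{Finite-sample honesty}

Condition on block 1, and let $h$ describe the true boundary. On $W_h$ we have $\sign(\hs)(f-\tau)\le0$. Given the covariates, $S(h)$ is therefore stochastically dominated by a sum of at most $n_D$ independent variables $\pm(Y_i'-\tau)$, where $Y_i'$ is Bernoulli$(\tau)$. By (T1), it exceeds the threshold in \eqref{eq:loc} with probability at most $\alpha/2$. Outside that event, passing the localization check implies $h\in\calK$.

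Fix a checked direction $g$ and put $\xi=\E\psi-\hat m$. Apply (T2) to block 3 in the direction of $\xi$. Apply it to block 4, conditionally on block 3, in the direction of $V_3$. With probability at least $1-4e^{-u'}$,
\[
\|\xi\|^2\le\xi^\top V_3+\sigma\|\xi\|,\qquad \xi^\top V_3\le V_3^\top V_4+\sigma\|V_3\| .
\]
These inequalities give $\|\xi\|\le R$. They hold for all $M$ directions with probability at least $1-\alpha/2$.

Work on both good events and suppose the checks pass. Since $(f-\tau)h\ge0$ and $\omega\ge0$, equation \eqref{eq:mhat} gives
\[
0\le\E\{(Y-\tau)\omega h(X)\}=(\theta_0,b\theta_1,\vartheta)^\top(\hat m+\xi)
\le4b\theta_1+\vartheta^\top g+3H\theta_1R .
\]
Therefore
\begin{equation}\label{eq:tilt}
\vartheta^\top g\ge-5b\theta_1 .
\end{equation}
When $H=b$, \eqref{eq:tilt} follows from $h\in\calK$ for every unit $g$. In either case, each target $x$ with $\hs(x)\ne0$ satisfies
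\[
\sign\{\hs(x)\}h(x)\ge\theta_1\{|\hs(x)|-2H-5b\|\hz(x)\|\}.
\]
The right side is positive under \eqref{eq:cert}, so every certified decision is correct. A union bound over looks completes the proof of Theorem~\ref{thm:valid}.\qed

\subsection{The checks pass at the benchmark}\label{app:power}

Write $N=nJ$ and $\lambda=b/H=(\ell/p)^{1/10}$, with $\ell=p$ for the population task. Put $A=NH^3/p$. We show that all checks pass with probability at least $1-\alpha$ when
\begin{equation}\label{eq:regime}
b\le p^{-1/2},\qquad H\le\kappa,\qquad A\text{ exceeds a sufficiently large constant}.
\end{equation}

\paragraph{Accuracy of the pilot.}
Let $\tilde X=(1,X)$. Since $f_0(x)\le\rho e^{\beta^\top x}$, the vector $Y\tilde X$ satisfies the moment condition of Lemma~\ref{lem:conc} with $q=\rho$. If $n\rho\ge p$, the gradient of \eqref{eq:pilot} at $(\gamma,\beta)$ thus has norm at most $C\sqrt{\rho p/n}$, with probability at least $1-e^{-10p}$.

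We have $\expit'(t)\ge e^{-|t|}/4$ and $\gamma\le0$. On the unit ball around $(\gamma,\beta)$, the second derivative of \eqref{eq:pilot} in a unit direction $v$ is therefore at least
\[
c\rho\E\{e^{-|\beta'^\top X|}(v^\top\tilde X)^2\}\ge c\rho\,(\E|v^\top\tilde X|)^2/\E e^{|\beta'^\top X|}\ge c\rho .
\]
By convexity, if $n\rho\ge Cp$, the minimizer exists and has error at most $C\sqrt{p/(n\rho)}$. Moreover $\rho\ge\tau e^{-B_0a}\ge cJ/\kappa^2$. Hence, when $N\ge Cp$,
\begin{equation}\label{eq:delta}
\delta:=\|(\hat\gamma-\gamma,\hat\beta-\beta)\|/\kappa\le C\sqrt{p/N},\qquad
|\hat a-a|\le C\delta,\qquad \|\hat\nu-\nu\|\le C\kappa\delta .
\end{equation}
Condition on such a pilot.

In part (a) of either theorem, $N$ is at least a large multiple of $p/\kappa^3$. Thus $|\hat a-a|\le\kappa/2$ and $\hat\kappa/\kappa\in[1/2,2]$. Substituting the widths now shows that \eqref{eq:regime} holds in both theorems. Since $b\le p^{-1/2}\le\lambda^5$,
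\begin{equation}\label{eq:delta2}
\delta\le C\sqrt{b^3/(A\lambda^3)}\le Cb\lambda/\sqrt A .
\end{equation}
For $|t|\le2H$, we have
\begin{equation}\label{eq:slab}
\varphi(\hat a+t)\asymp\varphi(a),\qquad |\hat\mu(t)|\asymp\tau|t|,\qquad
\E\{(f_0-\hat f)^2\mid\hs=t\}\le C\tau^2\delta^2 .
\end{equation}
The first two statements follow from $|\hat a+t-a|\le3\kappa$ and $\|\hat\beta\|\asymp1$. For the third, let $U$ be the difference between the true and fitted log-odds. Given $\hs=t$, it is normal with mean and standard deviation at most $C\delta$ in absolute value. Since $\log\expit$ is 1-Lipschitz, $|f_0-\hat f|\le\hat f(e^{|U|}-1)$, and $\hat f\le C\tau$. This proves \eqref{eq:slab}, and also gives $\E(f_0^2\mid\hs=t)\le C\tau^2$.

\paragraph{The localization check.}
We claim that $Q(W_h)\ge cH\varphi(a)$ for every $h\notin\calK$. Suppose there were levels $t_+\in[H,2H]$ and $t_-\in[-2H,-H]$ with $Q(W_h\mid\hs=t_\pm)<\Phi(-1)$. Then
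\[
\theta_0+\theta_1t_+\ge\|\vartheta\|,\qquad \theta_0+\theta_1t_-<-\|\vartheta\| ,
\]
which forces $h\in\calK$. So the conditional probability is at least $\Phi(-1)$ throughout one half of $D$, and the claim follows from \eqref{eq:slab}. Consequently, for $h\notin\calK$,
\[
\E S(h)\ge cNH^2-CNH\delta\ge cNH^2 .
\]
The sets $W_h$ have VC dimension at most $p+1$, and $F=\sign(\hs)(Y-\tau)1_D$ has $\E F^2\le CJH$. As $NH\ge p$, (T3) and (T1) give
\[
\sup_h|S(h)-\E S(h)|\le C\sqrt{pNH},\qquad n_D\tau\le CNH ,
\]
with probability at least $1-2e^{-10p}$. Since $u\le2p$, the threshold in \eqref{eq:loc} is also at most $C\sqrt{pNH}$. The check passes because $NH^2=\sqrt A\sqrt{pNH}$.

\paragraph{The direction checks.}
These are used only when $\ell=\log(M/\alpha)<p$. By \eqref{eq:slab}, $k_\pm\asymp Jb^2$ and $Q(|\hs|\le b)\le Cb\varphi(a)$. Also $\E(|Y-\tau|^k\mid X)\le f_0+\tau$. For unit $v$ and $k\ge2$, Cauchy--Schwarz conditionally on $\hs$ gives
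\[
|v^\top\xi|\le C\delta/b,\qquad \E|Jb^2v^\top\psi|^k\le Jb\,(Ck)^{k/2},
\]
where again $\xi=\E\psi-\hat m$. By \eqref{eq:delta2}, $\|\xi\|\le C\lambda/\sqrt A$. Furthermore
\[
Nb=Ap\lambda^3/b^2\ge Ap^2\lambda^3\ge p\ell .
\]
Apply Lemma~\ref{lem:conc} to $Jb^2\psi$, with $q=Jb$ and $y=\log(16M/\alpha)\le3\ell$. Use the direction of $\xi$ in block 3 and that of $V_3$ in block 4. Note that
\[
\frac{\ell}{Nb^3}=\frac{\lambda^7}{A},\qquad \frac{p}{Nb^3}=\frac{\lambda^{-3}}{A}.
\]
With probability at least $1-4e^{-y}$, we obtain $\Lambda\le C/(Jb^3)$ and
\[
\|V_3\|\le\frac{C\lambda^{-3/2}}{\sqrt A},\qquad
|\xi^\top(V_3-\xi)|\le\frac{C\lambda^{7/2}}{\sqrt A}\|\xi\|,\qquad
|V_3^\top(V_4-\xi)|\le\frac{C\lambda^{7/2}}{\sqrt A}\|V_3\| .
\]
On the same event,
\[
\sigma\le C\sqrt{\ell/(Nb^3)}\,\bigl\{1+\sqrt{p\ell/(Nb)}\bigr\}\le C\lambda^{7/2}/\sqrt A .
\]
Write $V_3^\top V_4=\|\xi\|^2+\xi^\top(V_3-\xi)+V_3^\top(V_4-\xi)$. The displayed bounds give $|V_3^\top V_4|+\sigma\|V_3\|\le C\lambda^2/A$. Hence $R\le C\lambda/\sqrt A\le\lambda/3$, and the check passes. The total failure probability is at most $3e^{-10p}+\alpha/4\le\alpha$.

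\paragraph{Proof of Theorems~\ref{thm:list}(a) and~\ref{thm:pop}(a).}
The population statement now follows from Proposition~\ref{prop:amb}. For the list, \eqref{eq:delta}, \eqref{eq:delta2} and $\|x\|\le a+|s|+\|z\|$ give
\[
|\hs-s|+\|\hz-z\|\le C\delta(1+|s|+\|z\|)\le\tfrac b2(1+|s|+\|z\|).
\]
Since $5b\le1$, condition \eqref{eq:cert} holds whenever $|s|>6H+12b\|z\|$. At a listed profile the right side is at most $30b\sqrt p<\Delta$.\qed

\subsection{Termination without the logistic model}

Let $h$ be the true boundary, and condition on the covariates. The count $n_D$ and the signed index set defining $S(h)$ depend on the proposal only through the traces of four half-spaces on the sample. By Sauer's lemma there are at most $(n+1)^{4(p+1)}$ possibilities. By (T1) and a union bound, with probability at least $1-\alpha$ every passing proposal has $h\in\calK$. Honesty follows as in Theorem~\ref{thm:valid}.

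It remains to show that the true proposal $(\nu,a)$ passes. Couple the outcomes in $D$ monotonically with outcomes of risk $\tau+c_1\tau H\sign(s)$. Passing to the coupled outcomes can only decrease $S(h')$, for every affine $h'$. For these outcomes, the localization argument above gives
\[
\inf_{h'\notin\calK}S(h')\ge cc_1NH^2-C\sqrt{pNH},\qquad n_D\tau\le CNH,
\]
with probability at least $1-2e^{-10p}$. Hence \eqref{eq:loc} holds if $NH^3\ge C(c_1)u$. Since $u\le Cp\log n$, Proposition~\ref{prop:mis} follows from Proposition~\ref{prop:amb}.\qed

\section{Proofs of the lower bounds}\label{app:lower}

We use the second-moment method for mixtures \cite{ingster}. Concealing a direction by cancelling low-order Hermite coefficients is familiar from \cite{dks}. Here the cancellation must also respect the sign constraint of Assumption~\ref{ass:lin}.

\subsection{Risk functions that imitate the logistic model}

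Write $f_0-\tau=\mu(s)$. Direct calculation gives
\begin{equation}\label{eq:mu}
-\tau(1-e^{-B|s|})\le\mu(s)\le(1-\tau)(1-e^{-B|s|})
\end{equation}
and
\[
\iota(s):=\frac{\mu(s)^2\varphi(a+s)}{f_0(1-f_0)}=4\tau(1-\tau)\sinh^2(Bs/2)\varphi(a+s)\le CJs^2e^{(a+B)|s|}.
\]
Fix $0\le\lambda\le1$ and $H$ with
\begin{equation}\label{eq:H}
0<H\le\kappa/(80B_0).
\end{equation}
Put $y=|s|/(2H)$. Since $a+B\le B_0/\kappa$,
\begin{equation}\label{eq:iota}
\iota(s)\le CJH^2y^2e^{y/40}.
\end{equation}

Let $t$ and $w$ be independent standard normal variables. Put $q_y=\Prb\{\lambda|t|\le\max(1,y)\}$ and $\zeta=\lambda t\,1\{\lambda|t|>y\}$. For $y>0$ define
\[
G_y(t,w)=\frac{1\{\lambda|t|\le\max(1,y)\}}{q_y}\cdot\frac{1\{|w-\zeta|<y\}}{\Phi(\zeta+y)-\Phi(\zeta-y)},
\]
and let $G_0=0$. For $y>0$ this function has three properties:
\begin{enumerate}
\item[(i)] $\E G_y=1$ and $G_y(-t,-w)=G_y(t,w)$;
\item[(ii)] $G_y(t,w)>0$ implies $|w-\lambda t|<2y$;
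\item[(iii)] $0\le G_y\le(1-e^{-y/20})^{-1}$.
\end{enumerate}
The first two are immediate. For (iii), we bound the product of the denominators on the support of $G_y$. If $y\le1$, then $|\zeta|\le1$ and $q_y\ge0.68$, so the product is at least $0.68\cdot2y\varphi(2)\ge y/20$. If $y>1$, then $\zeta=0$ and the product is at least
\[
\{1-2\Phi(-y)\}^2\ge1-4\Phi(-1)e^{-(y-1)}\ge1-e^{-y/20}.
\]

For orthonormal $g,v\perp\nu$, define
\[
h_{g,v}=s+H(v-\lambda g)^\top z,\qquad f_{g,v}=\tau+\mu(s)\,G_y(g^\top z,v^\top z).
\]
Since $B|s|\le y/20$, \eqref{eq:mu} and (iii) show that $0\le f_{g,v}\le1$. By (ii), wherever $f_{g,v}\ne\tau$, the function $h_{g,v}$ is nonzero and has the sign of $f_{g,v}-\tau$. Hence, for $0<\epsilon<1$, the risk
\[
(1-\epsilon)f_{g,v}+\epsilon\expit(\logit\tau+h_{g,v})
\]
satisfies Assumption~\ref{ass:lin} with boundary $h_{g,v}$. Let $\Prb_{g,v}$ be the law of $n$ observations with covariate law $Q$ and risk $f_{g,v}$. Letting $\epsilon\downarrow0$ shows that every honest rule satisfies
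\begin{equation}\label{eq:transfer}
\Prb_{g,v}(T\le n\text{ and the output is wrong for }h_{g,v})\le\alpha .
\end{equation}

Let $L_{g,v}=d\Prb_{g,v}/d\Prb_0$. Summing over the binary outcome gives
\[
\E_0(L_{g,v}L_{g',v'})=(1+K)^n\le e^{nK},
\]
where
\[
K=\int\iota(s)\,\E\bigl[\{G_y(g^\top z,v^\top z)-1\}\{G_y(g'^\top z,v'^\top z)-1\}\bigr]\,ds .
\]

\begin{lemma}[Overlap bounds]\label{lem:K}
For all such pairs,
\begin{equation}\label{eq:off}
K\le CJH^3\{(g^\top g')^2+(g^\top v')^2+(v^\top g')^2+(v^\top v')^2\}.
\end{equation}
If $g=g'$ and $\varrho=v^\top v'$, then
\begin{equation}\label{eq:diag}
K\le CJH^3(\lambda^{10}+\lambda^5|\varrho|+\varrho^2)\le CJH^3(\lambda^{10}+\varrho^2).
\end{equation}
When $\lambda=0$, the vector $g$ plays no role, and $K\le CJH^3\varrho^2$ for all unit $v,v'\perp\nu$.
\end{lemma}

\begin{proof}
By (i) and (iii), $\E(G_y-1)^2\le\sup G_y-1\le(e^{y/20}-1)^{-1}$. Together with \eqref{eq:iota}, this gives
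\[
I:=\int\iota(s)\E(G_y-1)^2\,ds\le CJH^3 .
\]
Let $\Xi$ be the $2\times2$ cross-covariance matrix of $(g^\top z,v^\top z)$ and $(g'^\top z,v'^\top z)$. Transform each pair orthogonally so that $\Xi$ is diagonal. The transformed versions of $G_y-1$ are even and centered, so their Hermite expansions start at total degree two. By orthogonality and Cauchy--Schwarz, $K\le\|\Xi\|_{\rm op}^2I$. This proves \eqref{eq:off}.

Now let $g=g'$. For fixed $(s,t)$, let $\chi_0,\chi_1,\dots$ be the normalized Hermite coefficients of $w\mapsto G_y(t,w)-1$. Then
\[
K=\int\iota(s)\E\sum_{i\ge0}\chi_i^2\varrho^i\,ds\le\int\iota\,\E\chi_0^2\,ds+|\varrho|\int\iota\,\E\chi_1^2\,ds+\varrho^2I .
\]
For $x\ge1$ we have $\Prb(|t|>x)\le Cx^{-10}e^{-x}$. Thus $\E\chi_0^2=(1-q_y)/q_y\le C\lambda^{10}e^{-y}$, and the first integral is at most $CJH^3\lambda^{10}$.

The coefficient $\chi_1=\E_w(wG_y)$ vanishes unless $y<\lambda|t|\le1$, because otherwise $G_y$ is zero or even in $w$. In the remaining case, $|\chi_1|\le(|\zeta|+y)/q_y\le4\lambda|t|$. The second integral is therefore at most
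\[
CJH^3\,\E\Bigl\{\lambda^2t^2\int_0^{\lambda|t|}y^2\,dy\Bigr\}\le CJH^3\lambda^5 .
\]
This proves \eqref{eq:diag}. When $\lambda=0$, $G_y$ depends on $w$ alone and $\chi_0=\chi_1=0$, which gives the last claim.
\end{proof}

We also use a standard bound. If $v$ is uniform on the unit sphere of a $k$-dimensional subspace and $\|x\|\le1$, the even moments of $v^\top x$ are at most those of $N(0,1/k)$. Therefore
\begin{equation}\label{eq:sphere}
\E\exp\{\theta(v^\top x)^2\}\le(1-2\theta/k)^{-1/2},\qquad 0\le\theta<k/2 .
\end{equation}

\subsection{Lists and single coefficients}

\begin{lemma}[Second moment]\label{lem:second}
Let $g_1,\dots,g_M\perp\nu$ be unit vectors satisfying \eqref{eq:spread}. Let $\Gamma\ge e$, $1\le\ell\le\min\{p,\log(M\Gamma)\}$ and $\lambda=(\ell/p)^{1/10}$. Choose $j$ uniformly, and then $v$ uniformly on the unit sphere of $\{\nu,g_j\}^\perp$. Let $\bar L$ be the resulting average of $L_{g_j,v}$. If \eqref{eq:H} holds and $nJH^3\le cp$, then
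\[
\E_0\bar L^2\le(2\Gamma)^{1/200}.
\]
\end{lemma}

\begin{proof}
Put $\eta=nJH^3/p$ and $\theta=1/200$. The spheres lie in subspaces of dimension $p-2\ge p/3$. Take two independent draws $(j,v)$ and $(k,v')$, and let $\eta$ be small.

If $j=k$, then \eqref{eq:diag}, \eqref{eq:sphere} and $p\lambda^{10}=\ell\ge1$ give $\E e^{nK}\le e^{C\eta\ell}\le(M\Gamma)^\theta$.

If $j\ne k$, use \eqref{eq:off}, and apply H\"older's inequality and \eqref{eq:sphere} to its last three terms. This gives
\[
\E e^{nK}\le e^{C\eta}\exp\{C\eta p(g_j^\top g_k)^2\}.
\]
The pairs with $j\ne k$ have total probability $1-1/M$. By H\"older's inequality and \eqref{eq:spread}, they contribute at most
\[
e^{C\eta}\,100^{8C\eta}(1-1/M)^{1-8C\eta}\le e^\theta(1-1/M)^{1-\theta}.
\]
Adding the two contributions and using concavity,
\[
\E_0\bar L^2\le\Gamma^\theta\{(1/M)^{1-\theta}+(1-1/M)^{1-\theta}\}\le(2\Gamma)^\theta .\qedhere
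\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:list}(b).}
Take $\lambda=(\ell/p)^{1/10}$ and $H=8\Delta/(\lambda\sqrt p)$. Then $H\le8\Delta p^{-2/5}$, so \eqref{eq:H} holds when $c_0$ is small. Also $p/(JH^3)=n_{\rm list}/512$. Since $v\perp z(x_j)$,
\[
\sign\{s(x_j)\}\,h_{g_j,v}(x_j)=|s(x_j)|-\lambda H\|z(x_j)\|\le2\Delta-4\Delta<0 .
\]
Thus every component of the mixture in Lemma~\ref{lem:second} reverses a listed decision.

Let $\calE$ be the event that $T\le n$ and all listed profiles receive their benchmark decisions. Write $\bar\Prb$ for the mixture law. By \eqref{eq:transfer}, $\bar\Prb(\calE)\le\alpha$. By honesty at the benchmark, $\Prb_0(T\le n)\le\Prb_0(\calE)+\alpha$. For $n\le cn_{\rm list}$, Cauchy--Schwarz and Lemma~\ref{lem:second} with $\Gamma=1/\alpha$ give
\begin{equation}\label{eq:CS}
\Prb_0(\calE^c)\ge\frac{\bar\Prb(\calE^c)^2}{\E_0\bar L^2}\ge(1-\alpha)^2(\alpha/2)^{1/200}>2\alpha .
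\end{equation}
This proves the first statement. For the second, take $\Gamma=e$, so that $\E_0\bar L^2\le1.01$. The total variation distance between $\Prb_0$ and $\bar\Prb$ is then at most $\frac12(\E_0\bar L^2-1)^{1/2}\le0.05$. Hence $\Prb_0(T\le n)\le2\alpha+0.05\le1/4$.\qed

\paragraph{Proof of Corollary~\ref{cor:ci}.}
For the upper bound, take $b=d/14$, and take $\ell$ and $H$ from \eqref{eq:tune} with $M=2$. Check the two directions $\pm\hz(r)/\|\hz(r)\|$. If $h\in\calK$ and \eqref{eq:tilt} holds for both, then
\[
|r^\top\nu_h-r^\top\hat\nu|\le5b+2H^2\le7b ,
\]
since $H^2\le b^2p^{1/5}\le b$. Reporting $r^\top\hat\nu\pm7b$ when the checks pass is therefore honest. By Appendix~\ref{app:power}, they pass with probability at least $1-\alpha$ once $nJH^3\ge Cp$.

For the lower bound, assume without loss of generality that $r^\top\nu\ge0$. Take $M=1$, $g=z(r)/\|z(r)\|$, $\ell=\log(1/\alpha)$ and $\lambda H=2d$. Then \eqref{eq:H} holds for small $c_0$. Since $r\perp v$ and $\|z(r)\|\ge\sqrt3/2$,
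\[
r^\top\nu_{h_{g,v}}=\frac{r^\top\nu-2d\|z(r)\|}{(1+4d^2+H^2)^{1/2}}<r^\top\nu-d .
\]
An interval of length $d$ that covers $r^\top\nu$ is thus wrong for every $h_{g,v}$. Let $\calE$ be the event of stopping by time $n$ with such an interval. Then \eqref{eq:CS} applies whenever $nJH^3\le cp$. In both bounds, $p/(JH^3)$ has the stated order.\qed

\subsection{The population criterion}

The certified set is now chosen from the data, so the rule may try to omit exactly those profiles whose decisions are reversed. A volume argument shows that it can do so for very few directions.

Put $k=p-1$, $s_1=24\varepsilon\kappa$ and $H=1000s_1/\sqrt k$. Then \eqref{eq:H} holds for small $c_0$, and $p/(JH^3)\asymp n_{\rm pop}$. Take $\lambda=0$, drop $g$ from the notation, and let $\varpi$ be the uniform law of $v$ on the unit sphere of $\nu^\perp$. Let $\bar\Prb$ be the mixture law and $\bar L$ its likelihood ratio. For $n\le cn_{\rm pop}$, Lemma~\ref{lem:K} and \eqref{eq:sphere} give
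\begin{equation}\label{eq:popmom}
\E_0\bar L^2\le1.004,\qquad \E_0L_v^2\le e^k\quad\text{for every }v .
\end{equation}
Let $\calE$ be the event that $T\le n$ and the output is correct for $f_0$. Let
\[
\mathcal V=\bigl\{v:\calC^+\subset\{h_v\ge0\}\bigr\}
\]
be the random set of directions compatible with the certified referrals. We bound $\varpi(\mathcal V)$ on $\calE$.

On $\calE$ we have $\calC^+\subset\{s\ge0\}\subset\calR$. The ambiguity criterion then gives
\[
Q(\{s\ge0\}\setminus\calC^+)\le\varepsilon Q(s\ge0).
\]
The normal hazard rate is at least $(1+a)/3$ on $[a,\infty)$. Hence
\[
Q(0\le s\le s_1)\ge(1-e^{-8\varepsilon})Q(s\ge0)\ge4\varepsilon Q(s\ge0).
\]
By Fubini's theorem, for some $s_0\in[0,s_1]$ the section of $\calC^+$ at $s=s_0$ has Gaussian measure at least $3/4$ in $\nu^\perp$. Its intersection with its reflection has measure at least $1/2$. The section therefore contains a compact symmetric set $F$ of Gaussian measure at least $1/3$, so that $\vol(F)\ge(2\pi)^{k/2}/3$.

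If $v\in\mathcal V$, then $s_0\pm Hv^\top z\ge0$ for all $z\in F$. Thus the cone $\{tv:v\in\mathcal V,\ 0\le t\le1\}$ lies in $(s_1/H)F^\circ$, where $F^\circ$ is the polar set. Let $\Omega_k\le(2\pi e/k)^{k/2}$ be the volume of the unit ball. The Blaschke--Santal\'o inequality \cite{schneider} states that the volumes of a symmetric convex body and its polar have product at most $\Omega_k^2$. Applying it to the convex hull of $F$ yields
\[
\varpi(\mathcal V)\le\Bigl(\frac{s_1}{H}\Bigr)^k\frac{\vol(F^\circ)}{\Omega_k}
\le\Bigl(\frac{s_1}{H}\Bigr)^k\frac{\Omega_k}{\vol(F)}\le3\Bigl(\frac{\sqrt e}{1000}\Bigr)^k .
\]
By Cauchy--Schwarz under $\varpi\otimes\Prb_0$, together with \eqref{eq:popmom} and $k\ge2$,
\[
\int\Prb_v(\calE,\ v\in\mathcal V)\,d\varpi(v)\le\bigl\{3(e^{3/2}/1000)^k\bigr\}^{1/2}\le0.01 .
\]
By \eqref{eq:transfer}, $\Prb_v(\calE,\ v\notin\mathcal V)\le\alpha$ for every $v$. Hence $\bar\Prb(\calE)\le\alpha+0.01$. The first bound in \eqref{eq:popmom} and honesty at the benchmark now give
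\[
\Prb_0(T\le n)\le\alpha+\Prb_0(\calE)\le2\alpha+0.01+\tfrac12\sqrt{0.004}<\tfrac14 .
\]
This proves Theorem~\ref{thm:pop}(b).\qed

\end{document}
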